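\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\agr}{\operatorname{agr}}
\newcommand{\sd}{\mathbin{\triangle}}
\begin{document}

\title{ORB-Type GRAND: Diversity Order in BICM and the Rate--Diversity Tradeoff of Fixed Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ordered reliability bits guessing random additive noise decoding (ORBGRAND) applies one fixed list of error patterns to the reliability ranks. Its achievable rate for bit-interleaved coded modulation (BICM) has been found to be close to the mutual information. We show that this near-optimality does not extend to diversity. With ideal interleaving over Rayleigh fading known to the receiver, ORBGRAND has diversity order within $1$ of $d/\sqrt2$, instead of $d$, for every code of minimum distance $d$ and every constellation and labeling. We then consider arbitrary untruncated lists that do not vary with the code or the signal-to-noise ratio. For every $0<\kappa<1$ and every memoryless bit channel with finite log-likelihood ratios, we find the largest rate of the i.i.d.\ uniform code ensemble under a list that gives all codes diversity at least $\kappa d$. Such lists can achieve the mutual information of all these channels if and only if $\kappa\le\kappa^*$, where $\kappa^*$ is an explicit constant between $0.930$ and $0.932$. Full diversity caps the ensemble rate at $1-\log_2\varphi\approx0.306$ bit, where $\varphi$ is the golden ratio, and this cap is tight as the channel becomes noiseless.
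\end{abstract}

\section{Introduction}
In guessing random additive noise decoding (GRAND) \cite{grand}, the receiver removes candidate error patterns from the hard decisions, one after another, and stops at the first codeword. Soft GRAND (SGRAND) \cite{sgrand} orders the patterns by their exact likelihoods and is a maximum-likelihood (ML) decoder. Ordered reliability bits GRAND (ORBGRAND) \cite{orb} looks only at the ranks of the reliabilities. It can therefore use a single list of patterns, prepared without knowledge of the code or the channel. Decoders that apply an arbitrary list to the ranks are called ORB-type \cite{wan}.

In terms of rate, this simplification is cheap on the usual channels. Liu \emph{et al.} \cite{liu} showed that ORBGRAND nearly achieves the capacity of the binary-input Gaussian channel. Li and Zhang \cite{source} found its generalized mutual information (GMI) for general bit channels, and observed numerically that the loss stays small for bit-interleaved coded modulation (BICM) over Rayleigh fading. They later removed the loss with CDF-ORBGRAND, whose list is matched to the channel \cite{cdf}, and derived finite-blocklength expansions for ORBGRAND \cite{fbl}, \cite{aband}. Wan and Zhang \cite{wan} identified the best list for random codes on a given channel, and gave an exact error probability expression for a fixed linear code. Razeghi \cite{razeghi} studied minimax query orders under channel uncertainty, where the order may depend on the soft observations.

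On a fading channel, rate is only one of the two usual design criteria. BICM was introduced for the other one: under ML decoding, its diversity order equals the minimum Hamming distance $d$ of the binary code \cite{zehavi}, \cite{caire}. Versions of GRAND have been designed and simulated for fading \cite{abbas}, \cite{sari}. To our knowledge, however, the diversity order of ORBGRAND has not been determined, nor has it been asked whether one list can be optimal under both criteria.

This paper answers both questions, and thereby shows how far the conclusion of \cite{source} can be improved by replacing the ORBGRAND list with another fixed list. ORBGRAND keeps only about $d/\sqrt2$ of the diversity, and CDF-ORBGRAND does not repair this for long codes of fixed distance. Call a list $\kappa$-diverse if it gives every code diversity at least $\kappa d$. Our main theorem determines, for each $\kappa<1$ and each bit channel with finite log-likelihood ratio (LLR), the largest rate of $\kappa$-diverse lists. As in \cite{source}, rates refer to independent and identically distributed (i.i.d.) uniform codewords and untruncated lists. One consequence is that a single list per block length achieves the mutual information of every such channel and keeps a fraction $\kappa^*\approx0.931$ of the diversity of every code, and that no larger fraction is possible. Another is that a list with full diversity for every code cannot exceed $0.306$ bit per code bit, however good the channel is. SGRAND needs no knowledge of the code and has both the full rate and the full diversity, so these losses are the price of using ranks only.

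Section \ref{sec:model} sets up the model. Section \ref{sec:div} computes the diversity order of an arbitrary list, and Section \ref{sec:rate} derives the tradeoff. Section \ref{sec:bicm} collects the consequences for BICM, and Section \ref{sec:con} concludes. The lemmas are proved in the appendices.

\section{System Model and ORB-Type GRAND}
\label{sec:model}
\subsection{Bit Channels}
A \emph{bit channel} is a memoryless channel with inputs $\pm1$ and output densities $q_\pm$. We assume throughout that the LLR $\mathsf T=\ln(q_+(\mathsf Y)/q_-(\mathsf Y))$ is finite almost surely. No symmetry is assumed. Let $\Psi$ be the cumulative distribution function (cdf) of $|\mathsf T|$ under uniform input, and let $\Psi^{-1}$ be its quantile function. The \emph{profile} of the channel is
\begin{equation}
p(u)=\frac1{1+e^{\Psi^{-1}(u)}},\qquad 0<u<1.
\end{equation}
It is non-increasing, with values in $(0,\frac12]$. With $h$ the binary entropy function in nats, the mutual information under uniform input is
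\begin{equation}
I=\ln2-\bar h,\qquad \bar h=\int_0^1h(p(u))\,du .
\end{equation}
We omit the variable of integration when it is clear.

\subsection{ORB-Type GRAND}
The $N$ positions of a block are ranked from $1$ to $N$ by increasing $|\mathsf T_n|$, with ties broken uniformly at random. Write $[k]=\{1,\dots,k\}$. A \emph{pattern} is a set of ranks $e\subseteq[N]$. Its largest element is $m(e)$, with $m(\emptyset)=0$, and $\sd$ denotes symmetric difference. The \emph{true pattern} $\mathsf E$ is the set of ranks at which the hard decision is wrong.

A \emph{list} $P$ is an ordering of all $2^N$ patterns, and $G(e)\in[2^N]$ is the place of $e$ in it. The decoder outputs the codeword obtained from the first pattern whose flips turn the hard decisions into a codeword. ORBGRAND orders the patterns by $\sum_{r\in e}r$. CDF-ORBGRAND orders them by $\sum_{r\in e}\Psi^{-1}(r/(N+1))$.

A sequence of lists, one for each $N$, \emph{achieves} the rate $R$ if the error probability, averaged over codebooks of $M=\lceil e^{NR}\rceil$ i.i.d.\ uniform codewords, tends to zero.

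\subsection{BICM over Rayleigh Fading}
Fix a constellation of $2^L$ distinct complex points and a one-to-one labeling by $L$ bits. We use the ideal interleaving model of \cite{caire}, \cite{source}. Each code bit occupies a uniformly chosen label position of its own symbol $\mathsf S$, whose other label bits are independent and uniform. The receiver knows the label position and observes $\mathsf H$ and
\begin{equation}
\mathsf Y=\sqrt\rho\,\mathsf H\mathsf S+\mathsf Z. \label{eq:fading}
\end{equation}
Here $\mathsf H$ and $\mathsf Z$ are independent standard circularly symmetric complex Gaussian variables, and $\rho$ sets the signal-to-noise ratio (SNR). All these choices are independent across code bits.

A code $\mathcal C\subseteq\{\pm1\}^N$ has at least two codewords, used with equal probability. If the block error probability of $\mathcal C$ under $P$ is $\Theta(\rho^{-D})$ as $\rho\to\infty$, with $\mathcal C$ and $P$ fixed, then $D=D(P,\mathcal C)$ is the \emph{diversity order}.

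\section{Diversity Analysis of ORB-Type GRAND}
\label{sec:div}
\subsection{Diversity Order of an Arbitrary List}
\begin{theorem}\label{thm:div}
In the model \eqref{eq:fading}, let $\mathcal D$ be the set of Hamming distances between distinct codewords of $\mathcal C$. For every list, constellation and labeling,
\begin{equation}
D(P,\mathcal C)=\min\{m(f):G(e)<G(f),\ |e\sd f|\in\mathcal D\},
\label{eq:div}
\end{equation}
where the minimum is over pairs of patterns $e,f$.
\end{theorem}
\begin{IEEEproof}
The channel enters only through the following lemma, proved in Appendix \ref{app:fading}. Informally, an error at rank $k$ requires $k$ deep fades, and nothing else is unlikely.
\begin{lemma}\label{lem:fading}
For every transmitted word, every ranking $\pi$ of the positions and every pattern $f$, the probability that the ranking is $\pi$ and $\mathsf E=f$ is $\Theta(\rho^{-m(f)})$.
\end{lemma}

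Suppose that $\mathsf E=f$. The decoder errs exactly when, for some $e$ listed before $f$, flipping the positions with ranks in $e\sd f$ turns the transmitted codeword into another codeword. This requires $|e\sd f|\in\mathcal D$. Conversely, if two codewords differ in $|e\sd f|$ positions, some ranking assigns those positions the ranks in $e\sd f$. The error event is thus a finite union of events covered by Lemma \ref{lem:fading}, and the smallest exponent among them is \eqref{eq:div}.
\end{IEEEproof}

\subsection{Diversity Loss of ORBGRAND}
\begin{proposition}\label{prop:orb}
Let $\mathcal C$ have minimum distance $d$. Let $k_-$ and $k_+$ be the least positive integers $k$ with $2k(k+1)\ge d(d+1)$ and $2k(k+1)>d(d+1)$, respectively. However its list breaks ties, ORBGRAND satisfies
\begin{equation}
\frac d{\sqrt2}-1<k_-\le D(P,\mathcal C)\le k_+<\frac d{\sqrt2}+1 .
\end{equation}
The error probability of CDF-ORBGRAND is also $\Omega(\rho^{-k_+})$, provided that $N$ exceeds a bound depending only on $d$, the constellation and the labeling.
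\end{proposition}
\begin{IEEEproof}
Let the list be ordered by $w(e)=\sum_{r\in e}w_r$, where $0<w_1\le\dots\le w_N$, and put $W_k=w([k])$. If $e$ precedes $f$ and $|e\sd f|\ge d$, then
\[
W_d\le w(e\sd f)\le2w(f\setminus e)\le2W_{m(f)} .
\]
Conversely, if $k\le d$ and $2W_k>W_d$, then $[d]\setminus[k]$ precedes $[k]$, and these patterns are at distance $d$. For $w_r=r$, Theorem \ref{thm:div} now gives $k_-\le D\le k_+$. Both $k_\pm$ lie in $[k_0,k_0+1]$, where
\[
k_0=\tfrac12\big(\sqrt{2d^2+2d+1}-1\big)\in\big(\tfrac d{\sqrt2}-\tfrac12,\tfrac d{\sqrt2}\big).
\]

For CDF-ORBGRAND, \eqref{eq:limit} in Appendix \ref{app:fading} shows that the cdf of $|\mathsf T|/\rho$ tends to a finite mixture $F$ of exponential cdfs. Hence $w_r/\rho\to F^{-1}(r/(N+1))$. Since $0<F'(0)<\infty$, the limit of $w_r/w_1$ tends to $r$ as $N\to\infty$, for each $r\le d$. So for large $N$ we have $2W_{k_+}>W_d$ for all large $\rho$. Lemma \ref{lem:fading}, which does not involve the list, gives the claim with $f=[k_+]$.
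\end{IEEEproof}

\subsection{Lists with Guaranteed Diversity}
Let $0<\kappa\le1$. A list is \emph{$\kappa$-diverse} if $D(P,\mathcal C)\ge\kappa d$ for every code $\mathcal C$ of length $N$, where $d$ is the minimum distance of $\mathcal C$. Write
\begin{equation}
f\to e\quad\text{if}\quad m(f)<\kappa\,|e\sd f| .
\end{equation}
\begin{proposition}\label{prop:order}
A list is $\kappa$-diverse if and only if $f$ precedes $e$ whenever $f\to e$.
\end{proposition}
\begin{IEEEproof}
If $f\to e$ but $e$ precedes $f$, then every code of minimum distance $d=|e\sd f|$ has $D\le m(f)<\kappa d$. If the list respects the relation, then a minimizing pair in \eqref{eq:div} does not satisfy $f\to e$, so $D=m(f)\ge\kappa|e\sd f|\ge\kappa d$.
\end{IEEEproof}

Since $|e\sd f|\le\max\{m(e),m(f)\}$, the relation $f\to e$ implies $m(f)<m(e)$. Put
\[
\tau=1/\kappa-1,
\]
and let $\agr_k(e,f)=|[k]\setminus(e\sd f)|$ count the ranks in $[k]$ on which $e$ and $f$ agree. For $f\subseteq[k]$ we have $|e\sd f|=k-\agr_k(e,f)+|e\setminus[k]|$. Therefore the inequality
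\begin{equation}
\agr_k(e,f)+\tau k<|e\setminus[k]| \label{eq:step}
\end{equation}
implies $f\to e$ when $f\subseteq[k]$, and is equivalent to it when $k=m(f)$.

\section{Rate Analysis under a Diversity Constraint}
\label{sec:rate}
\subsection{The Rate--Diversity Tradeoff}
Given $\kappa$ and a profile $p$, let $\xi\in(0,1]$ be the unique solution of
\begin{equation}
\int_\xi^1p=\tau\xi ,
\end{equation}
and let
\begin{equation}
\beta(t)=\int_t^\xi(1-p)-\tau t,\qquad 0\le t\le1,
\end{equation}
where the integral is signed. The function $\beta$ is strictly decreasing, and it is negative for $t>\xi$. For a measurable function $v$, call $(t,v)$ \emph{feasible} if $p\le v\le\frac12$ on $(0,t)$ and $\int_0^t(v-p)\le\beta(t)$. Define
\begin{align}
A_\kappa&=\sup_{(t,v)\text{ feasible}}\ \int_0^th(v),\label{eq:A}\\
R_\kappa&=\min\{I,\ \ln2-A_\kappa\}.
\end{align}
For fixed $t$, \eqref{eq:A} is a water-filling problem, solved by $v=\max\{p,c\}$ for a constant $c$.

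\begin{theorem}\label{thm:main}
Let $0<\kappa\le1$, and consider the i.i.d.\ uniform ensemble on bit channels with finite LLR.
\begin{enumerate}
\item For every channel and every sequence of $\kappa$-diverse lists, the error probability tends to one at every rate above $R_\kappa$.
\item If $\kappa<1$, there is one sequence of $\kappa$-diverse lists, depending only on $\kappa$, that on every channel achieves every rate below $R_\kappa$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Given the transmitted word, the output and the ranking, the places in the list of the other $M-1$ codewords are independent and uniform on $[2^N]$; cf.\ \cite{grand}, \cite{aband}. The conditional error probability therefore lies between
\[
1-\big(1-(G(\mathsf E)-1)2^{-N}\big)^{M-1}\quad\text{and}\quad MG(\mathsf E)2^{-N}.
\]
Put $J=\max\{\bar h,A_\kappa\}=\ln2-R_\kappa>0$. It suffices to show, for each $\delta>0$ and with probability tending to one, that $G(\mathsf E)\ge e^{N(J-\delta)}$ in part 1 and $G(\mathsf E)\le e^{N(J+\delta)}$ in part 2.

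Write $|\mathsf T_n|=\Psi^{-1}(\mathsf U_n)$ with $\mathsf U_n$ i.i.d.\ uniform on $(0,1)$, using independent randomization at the atoms of $\Psi$. Ranking the $\mathsf U_n$ then implements the random tie-breaking. Given the order statistics $\mathsf U_{(1)}<\dots<\mathsf U_{(N)}$, the events $\{r\in\mathsf E\}$ are independent, with probabilities $p(\mathsf U_{(r)})$. Let
\[
\|e-p\|=\max_{0\le k\le N}\Big|\frac{|e\cap[k]|}N-\int_0^{k/N}p\Big| .
\]
By the Glivenko--Cantelli theorem, the fraction of positions that are in error and have $\mathsf U_n\le u$ tends to $\int_0^up$ uniformly in $u$, and $\max_r|\mathsf U_{(r)}-r/N|\to0$. Hence
\begin{equation}
\|\mathsf E-p\|\to0\quad\text{in probability.}\label{eq:typ}
\end{equation}

For a set of patterns $\mathcal K$, let $\cl(\mathcal K)$ consist of $\mathcal K$ and all $f$ that begin a chain $f\to\dots\to e$ with $e\in\mathcal K$. For $t\in[0,1]$ and $b\ge0$, let
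\begin{align*}
\Phi(t,b)&=\sup\Big\{\int_0^th(v):p\le v\le\tfrac12,\ \int_0^t(v-p)\le b\Big\},\\
B(t)&=\max\Big\{\int_t^1p,\ \beta(t)\Big\}.
\end{align*}
We need three lemmas, proved in Appendix \ref{app:lemmas}. The first produces many predecessors of $\mathsf E$. The second confines all predecessors to Hamming balls, and the third counts the patterns in those balls.

\begin{lemma}\label{lem:spread}
Let $0<t\le1$, $k=\lfloor tN\rfloor$, and $p\le v\le\frac12$ on $(0,1)$. Form $\mathsf F$ from $\mathsf E\cap[k]$ by adding each $r\in[k]\setminus\mathsf E$ independently, with probability $(v-p)/(1-p)$ evaluated at $\mathsf U_{(r)}$. Then $|\mathsf F\setminus\mathsf E|/N\to\int_0^t(v-p)$ in probability. Moreover, for every sequence of lists and every $\delta>0$,
\[
\Pr\Big[\tfrac1N\ln G(\mathsf F)\ge\int_0^th(v)-\delta\Big]\to1 .
\]
\end{lemma}

\begin{lemma}\label{lem:closure}
Let $\|e-p\|\le\epsilon$ and $f\in\cl(\{e\})$. There is $k\le N$ with $f\subseteq[k]$ such that the Hamming distance $j$ from $f$ to the nearer of $e\cap[k]$ and $[k]\setminus e$ satisfies $j\le N-k$ and, if $\kappa<1$,
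\[
j/N\le B(k/N)+4\epsilon+2\epsilon/\tau .
\]
\end{lemma}

\begin{lemma}\label{lem:count}
Let $\epsilon_N\to0$ and $\mathcal T_N=\{e:\|e-p\|\le\epsilon_N\}$.
\begin{enumerate}
\item[(a)] $\Phi(t,b+\eta)\le\Phi(t,b)+h(\eta)$ for $0<\eta\le\frac12$.
\item[(b)] Uniformly in $k\le N$ and $b\ge0$, at most $e^{N\Phi(k/N,b)+o(N)}$ subsets of $[k]$ are within distance $Nb$ of $e\cap[k]$ for some $e\in\mathcal T_N$.
\item[(c)] $\Phi(t,B(t))\le J$ for all $t\in[0,1]$.
\end{enumerate}
\end{lemma}

\emph{Part 1.} Lemma \ref{lem:spread} with $t=1$ and $v=p$ has $\mathsf F=\mathsf E$, and gives the lower bound with exponent $\bar h$.

Next take a feasible pair $(t_0,v)$ with $t_0>0$, and extend $v$ by $p$ beyond $t_0$. Let $0<t<t_0$. Then $t<\xi$ and $\int_0^t(v-p)<\beta(t)$. So we can choose $z\in(t,\xi)$ with
\begin{equation}
\tau z<\int_z^1p,\qquad \int_0^t(v-p)+\tau t<\int_t^z(1-p).\label{eq:slack}
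\end{equation}
Put $k'=\lfloor zN\rfloor$ and $\mathsf F'=[k']\setminus\mathsf E$, and let $k$ and $\mathsf F$ be as in Lemma \ref{lem:spread}. We have
\[
\agr_{k'}(\mathsf E,\mathsf F')=0,\qquad \agr_k(\mathsf F',\mathsf F)=|\mathsf F\setminus\mathsf E| .
\]
By \eqref{eq:typ}, $|\mathsf E\setminus[k']|/N\to\int_z^1p$ and $|\mathsf F'\setminus[k]|/N\to\int_t^z(1-p)$ in probability. Thus \eqref{eq:slack} and \eqref{eq:step} show that, with probability tending to one, the chain
\[
\mathsf F\to\mathsf F'\to\mathsf E
\]
holds. On this event $G(\mathsf E)>G(\mathsf F)$ by Proposition \ref{prop:order}. Lemma \ref{lem:spread} gives the lower bound with exponent $\int_0^th(v)$, which can be made arbitrarily close to $A_\kappa$.

\emph{Part 2.} Cut $[N]$ into consecutive blocks of length $\ell=\lceil\sqrt N\rceil$, the last possibly shorter. Two patterns are in the same \emph{class} if they have equally many elements in every block. There are at most $(\ell+1)^\ell=e^{o(N)}$ classes. Ordering type classes by entropy or size is a standard route to universality \cite{am}, \cite{ks}. Here we order the classes $\mathcal K$ by non-decreasing $|\cl(\mathcal K)|$. For each class in turn, we append to the list the members of $\cl(\mathcal K)$ not yet listed, in non-decreasing order of $m$. The result depends only on $N$ and $\kappa$.

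Suppose that $f\to e$ and that $e$ is appended at the turn of $\mathcal K$. Then $f\in\cl(\mathcal K)$ and $m(f)<m(e)$, so $f$ precedes $e$. The list is therefore $\kappa$-diverse. If $\mathcal K_e$ is the class of $e$, the order of the classes gives
\begin{equation}
G(e)\le(\ell+1)^\ell\,|\cl(\mathcal K_e)| .\label{eq:place}
\end{equation}

Now fix a channel. Within a class, $\|e-p\|$ varies by at most $\ell/N$. By \eqref{eq:typ}, there is $\epsilon_N\to0$ such that $\mathcal K_{\mathsf E}\subseteq\mathcal T_N$ with probability tending to one. Complementation in $[k]$ preserves distances, so Lemmas \ref{lem:closure} and \ref{lem:count} give
\[
|\cl(\mathcal T_N)|\le2\sum_{k=0}^Ne^{N\Phi(k/N,B(k/N))+o(N)}\le e^{NJ+o(N)} .
\]
Together with \eqref{eq:place}, this is the required upper bound.
\end{IEEEproof}

\subsection{Largest Diversity without Rate Loss}
Let $\tau^*$ be the least $\tau\ge0$ such that
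\begin{equation}
\frac{(1-a)\,h(c)}{1+\tau+c-2a}\le\Big(1+\frac\tau a\Big)h(a)
\label{eq:star}
\end{equation}
for all $0<a\le c\le\frac12$, and put $\kappa^*=1/(1+\tau^*)$. The condition is preserved by limits and by increasing $\tau$, so it holds exactly for $\tau\ge\tau^*$. Appendix \ref{app:const} proves that
\[
0.930<\kappa^*<0.932 .
\]
Numerical evaluation gives $\kappa^*\approx0.9312$, with equality in \eqref{eq:star} near $a=0.02$ and $c=0.385$.

\begin{theorem}\label{thm:star}
For the i.i.d.\ uniform ensemble, there is a sequence of $\kappa$-diverse lists that achieves all rates below $I$ on every bit channel with finite LLR if and only if $\kappa\le\kappa^*$.
\end{theorem}
\begin{IEEEproof}
By Theorem \ref{thm:main} and $\kappa^*<1$, it suffices to show that $A_\kappa\le\bar h$ for all profiles if and only if \eqref{eq:star} holds for all $a$ and $c$.

Suppose that \eqref{eq:star} fails at $(a,c)$. The binary symmetric channel with crossover probability $a$ has $p\equiv a$ and $\xi=a/(a+\tau)$. The pair
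\[
t=\frac{\xi(1-a)}{1+\tau+c-2a},\qquad v\equiv c
\]
is feasible, with equality in the constraint. Hence $A_\kappa\ge th(c)>h(a)=\bar h$.

Now suppose that \eqref{eq:star} always holds, so that $\tau>0$ and $\xi<1$. Take any profile and any feasible $(t,v)$ with $t>0$. Put
\[
a=p(\xi),\qquad c=a+\frac1t\int_0^t(v-p).
\]
Since $p\ge a$ on $(0,\xi)$, we have $a\le c\le\frac12$. Feasibility gives $t(c-a)\le(\xi-t)(1-a)-\tau t$, that is,
\begin{equation}
t(1+\tau+c-2a)\le\xi(1-a).\label{eq:t}
\end{equation}
On $(0,t)$, concavity gives $h(v)-h(p)\le h(a+v-p)-h(a)$. By Jensen's inequality, the integral of the right side is at most $t(h(c)-h(a))$. On $(t,\xi)$ we have $h(p)\ge h(a)$. On $(\xi,1)$ we have $p\le a$, so $h(p)\ge p\,h(a)/a$, which integrates to $\tau\xi h(a)/a$. Combining the three bounds,
\[
\int_0^th(v)-\bar h\le th(c)-\xi\Big(1+\frac\tau a\Big)h(a).
\]
This is at most zero by \eqref{eq:t} and \eqref{eq:star}.
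\end{IEEEproof}

\subsection{Largest Rate with Full Diversity}
Let $\varphi=(1+\sqrt5)/2$. The source of this constant can be seen on a single flip. For $\kappa=1$ we have $[k]\to\{k+1\}$, and $f\to[k]$ whenever $m(f)+|f|<k$. The number of such $f$ grows like the Fibonacci numbers. A list with full diversity must therefore make at least on the order of $\varphi^k$ queries before it flips rank $k+1$ alone.

\begin{theorem}\label{thm:golden}
Consider the i.i.d.\ uniform ensemble on bit channels with finite LLR. On every channel, no sequence of $1$-diverse lists achieves a rate above $\ln(2/\varphi)$, and $\limsup_{\kappa\uparrow1}R_\kappa\le\ln(2/\varphi)$. Conversely, one sequence of $1$-diverse lists achieves every rate below $I-\ln\varphi$ on every channel.
\end{theorem}
\begin{IEEEproof}
For $\kappa=1$ we have $\tau=0$ and $\xi=1$. Let $c=\varphi^{-2}$, $t=1/(1+c)$, $v=\max\{p,c\}$ and $a=p(t)$. This pair is feasible, because
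\[
\int_0^t(v-p)\le tc(1-a)=(1-t)(1-a)\le\beta(t).
\]
Since $1-c=1/\varphi$, we have $h(c)=(1+c)\ln\varphi$. Thus $A_1\ge th(c)=\ln\varphi$, and part 1 of Theorem \ref{thm:main} gives the first claim. As $\kappa\uparrow1$, we have $\tau\to0$ and, because $p>0$, $\xi\to1$. For each $t'<t$ the pair $(t',v)$ is then eventually feasible, which gives the second claim.

For the last claim, use the construction in part 2 of the proof of Theorem \ref{thm:main} with $\kappa=1$. The list is $1$-diverse and satisfies \eqref{eq:place}. For $j\le N-k$,
\[
\binom kj\le(1+1/\varphi)^k\varphi^j=\varphi^{k+j}\le\varphi^N .
\]
So $|\cl(\{e\})|\le2(N+1)^2\varphi^N$ by Lemma \ref{lem:closure}. Lemma \ref{lem:count}(b) with $k=N$ and $b=0$ gives $|\mathcal T_N|\le e^{N\bar h+o(N)}$. Hence $G(\mathsf E)\le e^{N(\bar h+\ln\varphi)+o(N)}$ with probability tending to one.
\end{IEEEproof}

\subsection{Discussion on the Scope of the Tradeoff}
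The converse does not come from poor codes. Proposition \ref{prop:order} uses just one code of each minimum distance $d$. Any word of weight $d$ extends greedily to a linear code of minimum distance $d$ that meets the Gilbert--Varshamov bound. Requiring diversity only for such codes therefore defines the same lists. Also, the inequalities \eqref{eq:slack} are strict, so part 1 of Theorem \ref{thm:main} remains true under the weaker requirement $D\ge\kappa d-o(N)$.

It is essential that the list is fixed, as it is in ORBGRAND. If $d$ is known, one can move the $2^{d-1}$ subsets of $[d-1]$ to the front, in the spirit of Chase decoding \cite{chase}. By Theorem \ref{thm:div} this gives diversity $d$, and it delays each pattern by at most $2^{d-1}$ queries. This is a cheap repair when $d$ is small. A list that changes with the SNR also escapes the tradeoff, since rate and diversity are then measured on different lists.

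Finally, the rate converse concerns the random ensemble, as the GMI does, and we make no such claim for every structured code. We also do not claim that the optimal lists can be generated as efficiently as the ORBGRAND list.

\section{Application in BICM}
\label{sec:bicm}
The model \eqref{eq:fading} is a bit channel with finite LLR, whose output consists of the label position, $\mathsf H$ and $\mathsf Y$. Its mutual information $I$ is $1/L$ times the BICM capacity \cite{caire}. The $\kappa^*$-diverse lists of Theorem \ref{thm:star} therefore achieve the BICM capacity in this model for every constellation, labeling and SNR, without depending on any of them. The same lists give every code diversity at least $\lceil\kappa^*d\rceil$, which equals $d$ for all $d\le14$. Table \ref{tab} compares this guarantee with Proposition \ref{prop:orb}.

\begin{table}[htbp]
\caption{Diversity order for a code of minimum distance $d$}
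\label{tab}
\centering
\begin{tabular}{lcccccc}
\hline
$d$ (ML decoding) & 4 & 6 & 8 & 12 & 16 & 24\\
\hline
ORBGRAND & 3 & 5 & 6 & 9 & 12 & 17\\
$\kappa^*$-diverse list & 4 & 6 & 8 & 12 & $\ge15$ & $\ge23$\\
\hline
\end{tabular}
\end{table}

Whenever $D<d$, the error probabilities of ORBGRAND and ML decoding decay with different powers of $\rho$. The SNR gap between them, in dB, then grows without bound as the target error probability decreases, however small the gap in rate may be. At the other end of the tradeoff, $I\to\ln2$ as $\rho\to\infty$. By Theorem \ref{thm:golden}, the best ensemble rate of lists with full diversity then tends to $(1-\log_2\varphi)L\approx0.306L$ bits per symbol, while the BICM capacity tends to $L$.

\section{Conclusion}
\label{sec:con}
In ideally interleaved BICM over Rayleigh fading, ORBGRAND keeps a fraction of about $1/\sqrt2$ of the diversity of a code. A better fixed list removes the random-coding rate loss on all bit channels with finite LLR and raises this fraction to $\kappa^*\approx0.931$, and no fixed list can do both with a larger fraction. The tradeoff is determined for every $\kappa<1$. For $\kappa=1$ our bounds meet in the noiseless limit, and the exact rate on a given channel remains open, as does the efficient generation of optimal lists.

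\appendices
\section{Proof of Lemma \ref{lem:fading}}\label{app:fading}
Condition on the label positions, for which there are finitely many choices. Consider one code bit $x$. Let $\mathcal S_\pm$ be the sets of points whose label has the value $\pm1$ in the relevant position. The LLR is $\mathsf T=\Lambda(\sqrt\rho\,\mathsf H,\mathsf Y)$, where
\[
\Lambda(g,y)=\ln\sum_{s\in\mathcal S_+}e^{-|y-gs|^2}-\ln\sum_{s\in\mathcal S_-}e^{-|y-gs|^2}
\]
does not depend on $\rho$. We establish three facts about $\mathsf V=x\mathsf T$.

First, let $0<\theta<1$. Given $\mathsf H$, the mean of $e^{-\theta\mathsf V}$ is $\int q_x^{1-\theta}q_{-x}^\theta\,dy$, where $q_\pm$ are the conditional Gaussian mixture densities. Both powers are subadditive, so
\begin{align}
\mathbb Ee^{-\theta\mathsf V}
&\le\sum_{s\in\mathcal S_+,\,s'\in\mathcal S_-}\mathbb Ee^{-\theta(1-\theta)\rho|\mathsf H|^2|s-s'|^2}\notag\\
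&=O(1/\rho).\label{eq:chernoff}
\end{align}

Second, $\Lambda(g,gs)\to\pm\infty$ as $|g|\to\infty$ for $s\in\mathcal S_\pm$. Being continuous on $\mathbb C^2$, the function $\Lambda$ takes every real value, and the preimage of any nonempty open interval contains a ball. On a fixed ball, the density of $(\sqrt\rho\,\mathsf H,\mathsf Y)$ is at least a positive constant times $1/\rho$ for $\rho\ge1$. Hence, for every nonempty open interval $\mathcal I$,
\begin{equation}
\Pr[\mathsf V\in\mathcal I]=\Omega(1/\rho).\label{eq:interval}
\end{equation}

Third, keeping the largest term in each sum of $\Lambda$ shows that, as $\rho\to\infty$,
\begin{equation}
\mathsf V/\rho\to|\mathsf H|^2\min_{s'\in\mathcal S_{-x}}|\mathsf S-s'|^2\quad\text{almost surely.}\label{eq:limit}
\end{equation}
The limit is a finite mixture of exponential variables, so it has a positive density on $(0,\infty)$.

Now fix $\pi$ and $f$, and let $k=m(f)$. Let $\mathsf V_r$ belong to the position to which $\pi$ assigns rank $r$. These variables are independent given the transmitted word. For $\rho\ge1$, the event in the lemma occurs if
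\begin{itemize}
\item $-\mathsf V_r\in(r,r+1)$ for $r\in f$;
\item $\mathsf V_r\in(r,r+1)$ for $r\in[k]\setminus f$;
\item $\mathsf V_r/\rho\in(r,r+1)$ for $r>k$.
\end{itemize}
By \eqref{eq:interval} and \eqref{eq:limit}, this has probability $\Omega(\rho^{-k})$.

The upper bound is trivial for $k=0$. For $k\ge1$, the event implies $\mathsf V_k\le0$ and $\mathsf V_r\le-\mathsf V_k$ for $r<k$. Hence $k\mathsf V_k+\sum_{r<k}\mathsf V_r\le0$. By Markov's inequality and \eqref{eq:chernoff}, this has probability at most
\[
\mathbb Ee^{-k\mathsf V_k/(k+1)}\prod_{r<k}\mathbb Ee^{-\mathsf V_r/(k+1)}=O(\rho^{-k}).
\]

\section{Proofs of Lemmas \ref{lem:spread}--\ref{lem:count}}\label{app:lemmas}
\subsection{Proof of Lemma \ref{lem:spread}}
The sets $[k]$ and $\{r:\mathsf U_{(r)}\le t\}$ differ in $o(N)$ elements, in probability. So for every bounded measurable $g$, the law of large numbers gives
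\begin{equation}
\frac1N\sum_{r\le k}g(\mathsf U_{(r)})\to\int_0^tg\quad\text{in probability.}\label{eq:lln}
\end{equation}
Condition on the vector $\underline{\mathsf U}$ of order statistics. The ranks $r\le k$ belong to $\mathsf F\setminus\mathsf E$ independently, with probabilities $(v-p)(\mathsf U_{(r)})$. Chebyshev's inequality and \eqref{eq:lln} give the first claim.

Similarly, these ranks belong to $\mathsf F$ independently, with probabilities $v(\mathsf U_{(r)})$. Let $\mu$ be the conditional law of $\mathsf F$. Then $-\ln\mu(\mathsf F)$ has conditional mean $\sum_{r\le k}h(v(\mathsf U_{(r)}))$. Its conditional variance is $O(N)$, since $c(1-c)\ln^2\frac{1-c}c$ is bounded on $(0,1)$. With $\gamma=\int_0^th(v)$, it follows that $\mu(\mathsf F)\le e^{-N(\gamma-\delta/2)}$ with probability tending to one. The patterns that satisfy this bound and have $G<e^{N(\gamma-\delta)}$ carry total $\mu$-mass at most $e^{-N\delta/2}$. This proves the second claim.

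\subsection{Proof of Lemma \ref{lem:closure}}
If $f=e$, take $k=N$. Otherwise there is a chain $f=f_n\to\dots\to f_1\to f_0=e$. Let $k_0=N$ and $k_i=m(f_i)$ for $i\ge1$, so that $k_0>k_1>\dots>k_n$. Put $e_i=e$ for even $i$ and $e_i=[N]\setminus e$ for odd $i$. Let
\[
j_i=|(f_i\sd e_i)\cap[k_i]|,
\]
so that $j_0=0$. We take $k=k_n$ and bound $j_n$.

Fix $i\ge1$, and let $j'$ be the number of ranks in $(k_i,k_{i-1}]$ where $f_{i-1}$ and $e_{i-1}$ differ. At a rank in $[k_i]$, the pattern $f_i$ can differ from $e_i$ only if $f_{i-1}$ differs from $e_{i-1}$ or agrees with $f_i$. Therefore
\[
j_i\le j_{i-1}-j'+\agr_{k_i}(f_{i-1},f_i).
\]
By \eqref{eq:step}, the last term is less than $|f_{i-1}\setminus[k_i]|-\tau k_i$. Also $|f_{i-1}\setminus[k_i]|\le|e_{i-1}\cap(k_i,k_{i-1}]|+j'$. Thus $j'$ cancels, and
\begin{equation}
j_i\le j_{i-1}+|e_{i-1}\cap(k_i,k_{i-1}]|-\tau k_i .\label{eq:rec}
\end{equation}
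Summing over $i$ gives $j_n\le N-k_n$.

Now let $\tau>0$, $t=k_n/N$ and $z=k_1/N$. If $t\le2\epsilon/\tau$, the claim follows from $j_n\le k_n$, so assume $t>2\epsilon/\tau$. The first step of \eqref{eq:rec} gives
\begin{equation}
0\le\frac{j_1}N\le\int_z^1p-\tau z+2\epsilon .\label{eq:first}
\end{equation}
This settles the case $n=1$. It also implies $z\le\xi+2\epsilon/\tau$, because $\int_z^1p-\tau z\le-\tau(z-\xi)$ for $z\ge\xi$.

Let $n\ge2$. Since $p\le1-p$, for either parity of $i$ we have
\[
\frac1N|e_{i-1}\cap(k_i,k_{i-1}]|\le\int_{k_i/N}^{k_{i-1}/N}(1-p)+2\epsilon .
\]
For $1<i<n$, the error $2\epsilon$ is absorbed by the term $\tau k_i/N\ge\tau t>2\epsilon$ in \eqref{eq:rec}. So, however long the chain is, $j_n/N\le\psi(z)+4\epsilon$, where
\[
\psi(s)=\int_s^1p-\tau s+\int_t^s(1-p)-\tau t .
\]
The derivative $1-2p(s)-\tau$ is non-decreasing and at most $1$. In particular, $\psi$ is convex. Since $\psi(t)\le\int_t^1p$ and $\psi(\xi)=\beta(t)$, we get $\psi\le B(t)$ on $[t,\max\{t,\xi\}]$. The point $z$ lies in this interval or at most $2\epsilon/\tau$ to its right. Hence $\psi(z)\le B(t)+2\epsilon/\tau$, as required.

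\subsection{Proof of Lemma \ref{lem:count}}
(a) If $v$ is admissible for $\Phi(t,b+\eta)$, then $v'=p+\frac b{b+\eta}(v-p)$ is admissible for $\Phi(t,b)$, and $\int_0^t(v-v')\le\eta$. Concavity and $h(0)=0$ give $h(v)\le h(v')+h(v-v')$. Extending $v-v'$ by zero to $(0,1)$, Jensen's inequality gives $\int_0^th(v-v')\le h(\eta)$.

(b) Let $t=k/N$, and identify rank $r$ with the interval $((r-1)/N,r/N]$. Fix an integer $K\ge3$, and cut $[k]$ into at most $K$ consecutive blocks of length at most $\lceil N/K\rceil$. For $f\subseteq[k]$, let $\sigma$ be the step function that equals, on each block, the fraction of its ranks that lie in $f$. There are at most $(N+1)^K$ such functions, and each arises from at most $\exp(N\int_0^th(\sigma))$ patterns.

Let $\tilde p$ be the blockwise average of $p$. For the patterns being counted, $\int_0^t|\sigma-\tilde p|\le b+2K\epsilon_N$. Monotonicity of $p$ gives $\int_0^t|\tilde p-p|\le\lceil N/K\rceil/N$. Hence
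\[
\int_0^t|\sigma-p|\le b+\eta,\qquad\eta=2K\epsilon_N+\lceil N/K\rceil/N .
\]
The function $v=\min\{\max\{\sigma,p\},\frac12\}$ satisfies $h(v)\ge h(\sigma)$ and $0\le v-p\le|\sigma-p|$. By (a), $\int_0^th(\sigma)\le\Phi(t,b)+h(\eta)$ for large $N$. Let $N\to\infty$ and then $K\to\infty$.

(c) If $B(t)=\beta(t)$, then $\Phi(t,B(t))\le A_\kappa$ by definition. It remains to show that $\Phi(t,\int_t^1p)\le\bar h$. This is clear for $t=0$ and $t=1$. Otherwise let $\lambda=h'(p(t))\ge0$. By concavity of $h$ and monotonicity of $p$, we have $h(v)-h(p)\le\lambda(v-p)$ on $(0,t)$ and $h(p)\ge\lambda p$ on $(t,1)$. So every admissible $v$ satisfies
\[
\int_0^th(v)\le\int_0^th(p)+\lambda\int_t^1p\le\bar h .
\]

\section{Bounds on $\kappa^*$}\label{app:const}
We show that $0.073<\tau^*\le0.075$. Denote the left and right sides of \eqref{eq:star} by $l(a,c)$ and $r(a)$. For $\tau=0.073$, $a=0.02$ and $c=0.385$, we have $l>0.460$ and $r<0.456$, so \eqref{eq:star} fails.

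Let $\tau=0.075$. Since $1+\tau+c<2$, the function $l$ increases with $a$. Also $h(c)\le\lambda c+\ln(1+e^{-\lambda})$ for every $\lambda$. Therefore $l\le(1-a_0)\lambda$ for all $a\le a_0$, provided that
\[
\ln(1+e^{-\lambda})\le\lambda(1+\tau-2a_0).
\]
This holds for $(a_0,\lambda)=(0.04,0.483)$, $(0.1,0.53)$ and $(0.3,0.8)$. The resulting bounds on $l$ are $0.4637$, $0.477$ and $0.56$. We compare them with $r$ on three ranges.

On $(0,0.04]$ we have $r(a)\ge g(a)=(a+\tau)(1-a-\ln a)$. The function $g$ is convex there, because $a^2g''(a)=\tau-a-2a^2>0$. Moreover $g(0.02)>0.46474$ and $0<g'(0.02)<0.048$. The tangent at $0.02$ gives $r>0.4637$.

On $[0.04,0.3]$ we use
\[
r'(a)=\ln\frac{1-a}a+\frac{\tau\ln(1-a)}{a^2}\ge\ln\frac{1-a}a-\frac\tau{a(1-a)} .
\]
This is at least $\ln9-\tau/0.0384>0$ on $[0.04,0.1]$, and at least $\ln\frac73-\tau/0.09>0$ on $[0.1,0.3]$. Hence $r\ge r(0.04)>0.482$ on the first interval and $r\ge r(0.1)>0.568$ on the second.

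On $[0.3,0.5]$ we have $r\ge1.15\,h(0.3)>\ln2$, while $c\ge a$ gives $l\le\ln2$. So \eqref{eq:star} holds for all $a$ and $c$.

\end{document}
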